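# Rigid potentials and the local power of Wasserstein tests on grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit law of Sommerfeld and Munk yields a test on finite spaces whose appeal is that it uses the ground distance. We show that this advantage can vanish. We consider the uniform null hypothesis on cubic grids with $N=L^D$ points and dyadically growing side $L$, letting the sample size tend to infinity first. The ground distance is, for example, the maximum norm in a large fixed dimension, or a coarsely rounded maximum or Euclidean norm in any dimension $D\ge3$ (the Euclidean one for orders $p\geq2$). We determine the separation rate of the test against Wasserstein alternatives up to constants. It is polynomially worse than optimal. For $D=3,4$ it is no better than the triangle inequality guarantees. For $D\ge5$ and alternatives of small amplitude, the detection boundary is that of Pearson's test. The proof shows that the optimal dual potential is a rigid random surface.

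## 1 Introduction

The Wasserstein distance takes into account how far mass has to travel, whereas the total variation and $\chi^2$ distances do not. One therefore expects a Wasserstein test to be particularly sensitive when mass is displaced over a long range. Sommerfeld and Munk (2018) found the null limit of such a test on every finite metric space. We ask how much of the expected sensitivity survives the sampling noise when the space is large.

**The Wasserstein test.** Let $(\mathcal X,d)$ have $N$ points, let $r$ be uniform and let $\mathcal H=\{f\in\mathbb R^{\mathcal X}:\sum_xf_x=0\}$. For $p\ge 1$ and $f\in\mathcal H$ put
$$F(f)=\max_{u\in\Phi}\langle f,u\rangle,\qquad \Phi=\{u:u_x-u_y\le d(x,y)^p\text{ for all }x,y\}.$$
Let $g$ be standard Gaussian in $\mathbb R^{\mathcal X}$, let $\bar g$ be the average of its entries and put $G=g-\bar g$. The test rejects if $\sqrt{nN}\,W_p^p(\hat r_n,r)$ exceeds the $(1-\alpha)$-quantile $q_\alpha$ of $F(G)$. Here $\hat r_n$ is the empirical measure of $n$ observations.

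**Local alternatives.** Suppose the data come from $r^{(n)}=r+\theta/\sqrt{nN}$ with $\theta\in\mathcal H$. Then $\sqrt{nN}(\hat r_n-r)\Rightarrow G+\theta$. The map $W_p^p(\cdot,r)$ has directional Hadamard derivative $F$ at $r$, so the delta method (Sommerfeld and Munk, 2018, Theorems 3 and 4) gives
$$\sqrt{nN}\,W_p^p(\hat r_n,r)\Rightarrow F(G+\theta),\qquad \sqrt{nN}\,W_p^p(r^{(n)},r)\to F(\theta).$$
By *power* we always mean the limit $P(F(G+\theta)>q_\alpha)$. We study it as the grid grows.

### 1.1 Overview of main results

All results hold under Assumption A below, which covers the distances named in the abstract.

**Loss of the geometry.** Among alternatives with $|\theta|_\infty\le c/L$, the test starts to have power when $|\theta|_2$ is of order $N^{1/4}$, and not before (Theorem 1). This is the boundary of Pearson's test, and it is unchanged if the entries of $\theta$ are permuted.

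For $D=3$ the whole class is invisible. Yet it contains alternatives whose distance from $r$ is a fixed fraction of the null mean of the statistic.

**Separation rates.** Let $\varepsilon_W/\sqrt n$ be the largest value of $W_p^p(r^{(n)},r)$ that the Wasserstein test can miss. Let $\varepsilon_*/\sqrt n$ be the same quantity for the best test. Theorem 3 gives the following orders.

| | $D=3$ | $D=4$ | $D\ge5$ |
|---|---|---|---|
| $\varepsilon_W$ | $L^{3/2}$ | $L^2$ | $LN^{1/4}$ |
| $\varepsilon_*$ | $L$ | between $L$ and $L(\log L)^{1/4}$ | $N^{1/4}$ |

In this local asymptotic sense, the Wasserstein test needs of order $L$ times more observations than necessary for $D=3$, and $L^2$ times more for $D\geq5$.

**Proof strategy.** We regard the maximizer in $F(G+\theta)$ as a surface with integer steps in a random field. A step costs an amount proportional to its area, and for $D\ge3$ the field can rarely pay for it. The surface is therefore flat apart from sparse defects, and its value at a point is determined by the data nearby (Theorem 2). Such a potential cannot register a slow displacement of mass.

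### 1.2 Related work

**Wasserstein tests.** The null limit was extended to countable spaces by Tameling et al. (2019) and to more general spaces by Hundrieser et al. (2024). Hallin et al. (2021) study the power of multivariate Wasserstein tests by simulation.

Maillard and Saumard (2026) give sufficient separations for the permutation test. These are governed by the expected distance between a measure and its empirical version. Our cases $D=3,4$ show that a separation of that order can be necessary.

Do Ba et al. (2011) construct other tests against Wasserstein alternatives. The $\chi^2$ boundary is classical (Ingster and Suslina, 2003; Paninski, 2008). We know of no earlier determination of the separation rate of the Wasserstein test on growing grids.

**Random surfaces.** The comparison of surface cost with field fluctuations is due to Imry and Ma (1975). Its multiscale form goes back to Chalker (1983) and Fisher et al. (1984). Imbrie (1985) proved that the ground state of the three-dimensional Ising model in a weak random field is ordered.

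Closest to Theorem 2 are two localization results. Dario et al. (2023) treat integer-valued surfaces with quadratic interaction in a weak random field. Peled (2017) treats uniformly chosen Lipschitz functions in high dimension. Our surface has no interaction energy and no entropy: the field itself creates the cost of a step. The covering argument in Lemma 3 is borrowed from the theory of greedy lattice animals (Cox et al., 1993; Martin, 2002).

**Organization of the paper.** Section 2 states the main result and derives it from the rigidity theorem. Section 3 applies it to separation rates, and Section 4 discusses limitations. The appendix proves the rigidity theorem.

## 2 Local power

### 2.1 Main result

Let $D\ge3$, let $k\ge2$ be even and let $M\ge8D$ be a power of two. Put
$$L=kM,\qquad \mathcal X=\{1,\dots,L\}^D,\qquad N=L^D,\qquad V=k^D.$$
Call $x$ and $y$ *adjacent* if $d(x,y)=1$.

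**Assumption A.**

1. Distinct points are adjacent if $|x-y|_\infty<k$, and only if $|x-y|_\infty\le Dk$.
2. Any two points $x,y$ are joined by at most $d(x,y)^p$ steps between adjacent points.
3. $V\ge V_0$, where $V_0$ is an absolute constant fixed in the proof.

Conditions 1 and 2 hold in the following cases.

* $d(x,y)=|x-y|_\infty$, with $k=2$ and $p\ge1$. Condition 3 then says that $D$ is large.
* $d(x,y)=\lceil|x-y|_\infty/(k-1)\rceil$, with $p\ge1$.
* $d(x,y)=\lceil|x-y|_2/(k\sqrt D)\rceil$, with $p\ge2$. If $d(x,y)=j\ge2$, cut the segment into $2j\le j^p$ equal pieces and round their endpoints to the grid.

Throughout, $c,C>0$ depend only on $D$, $k$ and a fixed level $\alpha\in(0,1/2)$. Write $\kappa(\theta)=\sum_x\min(\theta_x^2,|\theta_x|)$, which equals $|\theta|_2^2$ when $|\theta|_\infty\le1$.

**Theorem 1.** *Under Assumption A the following holds for $\theta\in\mathcal H$.*

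*a) **(No detection)** If $|\theta|_\infty\le c/L$, then*
$$\sup_t\big|P(F(G+\theta)\le t)-P(F(G)\le t)\big|\le C\,\frac{1+|\theta|_2}{N^{1/4}}.$$

*b) **(Detection)** If $\kappa(\theta)\ge C\sqrt N$, then $P(F(G+\theta)>q_\alpha)\ge0.9$.*

**Remark 1.** For $D=3$ the bound in a) is $O(L^{-1/4})$ on the entire class. Since it is uniform in $t$, changing the critical value does not help.

### 2.2 Heights and contours

**Blocks.** Partition $\mathcal X$ into cubes $B_z$ of side $k$, indexed by $z\in\mathcal Z=\{1,\dots,M\}^D$. An *edge* joins two indices with $|z-z'|_1=1$. All other distances in $\mathcal Z$ are taken in the maximum norm. We write $\Lambda_\ell(z)$ for the ball of radius $\ell$ and $U^+$ for the $D$-neighborhood of a set $U$. Adjacent points lie in blocks at distance at most $D$.

A box in $\mathcal Z$ is *proper* if each side has fewer than $M$ indices. The complement of a proper box is connected by edges, since it is a union of coordinate hyperplanes in which every direction occurs.

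**Configurations.** By Assumption A, $u\in\Phi$ if and only if $|u_x-u_y|\le1$ for all adjacent $x,y$. A *configuration* is a pair $h\in\mathbb Z^{\mathcal Z}$, $\sigma\in\{\pm\frac12\}^{\mathcal X}$ whose *potential*
$$u_x=h_z+\sigma_x,\qquad x\in B_z,$$
belongs to $\Phi$. The heights $h$ change by at most $2$ along an edge.

Every $u\in\Phi$ is the average over $t\in[0,1]$ of the functions $\lfloor u+t\rfloor\in\Phi$. Each of these takes at most two consecutive values on a block. Hence, for $f\in\mathcal H$, $F(f)$ is the maximum of $\langle f,u\rangle$ over configurations. In particular $F(f)\ge|f|_1/2$.

**Contours.** A nonempty subset of $\mathcal Z$ is *linked* if it is connected by steps of length at most $2D$. Let $K(h)$ be the set of endpoints of edges along which $h$ changes. Its maximal linked subsets are the *contours* of $h$.

For a contour $\Gamma$, keep the increments of $h$ along edges within $\Gamma$ and set all others to zero. A unit square meets at most one contour, so these increments sum to zero around each square. They are therefore the increments of an integer function $h^\Gamma$.

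If the smallest box containing $\Gamma$ is proper, we choose $h^\Gamma$ to vanish outside that box. Otherwise we choose it to vanish at $(1,\dots,1)$. In both cases
$$|h^\Gamma|\le2|\Gamma|,\qquad h^\Gamma_z\ne0\ \Longrightarrow\ \operatorname{dist}(z,\Gamma)\le\operatorname{diam}\Gamma.\tag{1}$$
The function $h-\sum_\Gamma h^\Gamma$ is constant. We call the configuration *normalized* if this constant is zero.

Let $u(f)$ be the potential of a normalized optimal configuration $(h,\sigma)$, with ties broken by a fixed order. A point $x\in B_z$ is *free* if $z\notin K(h)^+$. Then $h$ is constant on $\Lambda_D(z)$, so $\sigma_x$ is unconstrained. Consequently $\sigma_x=\frac12\operatorname{sgn}f_x$ if $f_x\ne0$.

**Local problems.** Call $f$ *generic* if it is orthogonal to no nonconstant integer vector. For fixed $\theta\in\mathcal H$, the vector $G+\theta$ is almost surely generic.

Let $1\le\ell\le M/8$ and $\Lambda=\Lambda_\ell(z)$. Then $\Lambda^+$ is proper and its blocks contain at most $N/4$ points. A configuration is *local* if $h=0$ outside $\Lambda$. In that case each $h^\Gamma$ is constant outside $\Lambda$ and zero outside $\Lambda^+$. So each $h^\Gamma$ vanishes outside $\Lambda$, and the configuration is normalized.

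For generic $f$ and $x\in B_z$, let $v_x^\ell(f)$ be the potential at $x$ of an optimal local configuration. The signs outside the blocks of $\Lambda^+$ are unconstrained. Hence $v_x^\ell(f)$ is unique, depends only on the entries of $f$ in those blocks, and is odd in $f$.

**Dyadic boxes.** Boxes of level $0$ are single indices. Boxes of level $j=1,\dots,J$, where $2^J=M^D$, arise by merging pairs of boxes of level $j-1$, cycling through the coordinates. A box of level $j$ has $2^j$ indices. Its most recently doubled side has length $s_j=2^{\lceil j/D\rceil}\le2\cdot2^{j/3}$, and we put $s_0=1$.

Let $Q_j(z)$ be the box of level $j$ containing $z$. Define
$$\|\theta\|_*=\max_z\sum_{j=0}^J\frac{s_j}{2^jV}\sum_{z'\in Q_j(z)}\sum_{x\in B_{z'}}|\theta_x|,\qquad \eta=\frac1{2100D}.$$
Summing geometric series gives
$$\|\theta\|_*\le2DM|\theta|_\infty,\qquad\|\theta\|_*\le6|\theta|_1/V.\tag{2}$$

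### 2.3 Rigidity of the dual solution

**Theorem 2.** *Under Assumption A there are integer random variables $\rho_z\ge0$, depending only on $g$, with*
$$E(3\rho_z)^{10D}\le10^{-3}\tag{3}$$
*and the following property. For every realization of $g$, every $\theta\in\mathcal H$ with $\|\theta\|_*\le\eta$, $f=G+\theta$ and $x\in B_z$:*

*a) $|u_x(f)|\le\frac12+2(3\rho_z)^D$. For generic $f$ the same bound holds for $v_x^\ell(f)$.*

*b) If $\rho_z=0$, then $x$ is free and $h_z=0$.*

*c) If $f$ is generic and $\rho_z\le\ell\le M/8$, then $u_x(f)=v_x^\ell(f)$.*

The proof is given in the appendix.

**Corollary 1.** *Under Assumption A, $cN\le EF(G)\le CN$ and $\operatorname{var}F(G)\le CN$. Moreover,*
$$E\langle\theta,u(G)\rangle^2\le C|\theta|_2^2\quad\text{for all }\theta\in\mathbb R^{\mathcal X},\tag{4}$$
$$E\langle\theta,u(G+\theta)\rangle\le C(|\theta|_2^2+|\theta|_2)\quad\text{for }\theta\in\mathcal H,\ \|\theta\|_*\le\eta.\tag{5}$$

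*Proof.* Theorem 2 gives $E|u(G)|_2^2\le CN$. The first claims follow from $|G|_1/2\le F(G)=\langle G,u(G)\rangle$ and the Gaussian Poincaré inequality.

For $\ell=1,2,4,\dots,M/8$ write
$$u_x=\sum_\ell\zeta_x^\ell+R_x,\qquad\zeta_x^1=v_x^1,\quad\zeta_x^\ell=v_x^\ell-v_x^{\ell/2}\ \ (\ell\ge2).$$
By Theorem 2, $|u_x-v_x^\ell|\le5(3\rho_z)^{5D}\ell^{-4D}$. So at $G+\theta$, uniformly in $\|\theta\|_*\le\eta$,
$$\|\zeta_x^\ell\|_{L^2}\le C\ell^{-4D},\qquad\|R_x\|_{L^2}\le CN^{-4}.\tag{6}$$
In particular, the remainder $\langle\theta,R\rangle$ has $L^2$ norm at most $C|\theta|_2$ in both (4) and (5).

The function $\zeta_x^\ell$ is odd, so $E\zeta_x^\ell(G)=0$. It depends on a set $I_x$ of at most $\min(C\ell^D,N/4)$ coordinates near $x$. Each $I_x$ meets at most $C\ell^D$ of the sets $I_y$. The covariance matrix $\Sigma$ of $G_{I_x}$ is at least $\frac34$ times the identity.

If $I_x\cap I_y=\emptyset$, linear functions of $G_{I_x}$ and $G_{I_y}$ have correlation at most $C\ell^D/N$. For jointly Gaussian vectors, the maximal correlation of square integrable functions equals that of linear functions (Kolmogorov and Rozanov, 1960). Therefore
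$$E\langle\theta,\zeta^\ell(G)\rangle^2\le C\ell^{-8D}\ell^D\big(|\theta|_2^2+|\theta|_1^2/N\big)\le C\ell^{-7D}|\theta|_2^2.$$
Summing the $L^2$ norms proves (4).

For (5), differentiation of the Gaussian density gives
$$\frac{\mathrm d}{\mathrm dt}E\zeta_x^\ell(G+t\theta)=E\big[\zeta_x^\ell(G+t\theta)\langle\Sigma^{-1}\theta_{I_x},G_{I_x}\rangle\big].$$
By (6), $|E\zeta_x^\ell(G+\theta)|\le C\ell^{-4D}|\theta_{I_x}|_2$. The Cauchy–Schwarz inequality gives $\sum_x|\theta_x||\theta_{I_x}|_2\le C\ell^{D/2}|\theta|_2^2$. Summing over $\ell$ proves (5). ∎

### 2.4 Proof of Theorem 1

a) By (2) we may assume $\|\theta\|_*\le\eta$. Optimality gives
$$\langle\theta,u(G)\rangle\le F(G+\theta)-F(G)\le\langle\theta,u(G+\theta)\rangle.$$
Together with (4) and (5), this yields
$$E|F(G+\theta)-F(G)|\le E\langle\theta,u(G+\theta)\rangle+2E|\langle\theta,u(G)\rangle|\le C(1+|\theta|_2)^2.$$

Next write $F(G)=|G|_2F(\nu)$ with $\nu=G/|G|_2$. The two factors are independent, and the $\chi$-distributed variable $|G|_2$ has density at most $1$. By Hölder's inequality, $F(\nu)\ge|\nu|_1/2\ge|\nu|_4^{-2}/2$. Also $E|\nu|_4^4=E|G|_4^4/E|G|_2^4\le3/N$. Hence $F(G)$ has density at most $E[1/F(\nu)]\le4/\sqrt N$.

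For every $s>0$, the supremum in a) is thus at most $4s/\sqrt N+C(1+|\theta|_2)^2/s$. Take $s=(1+|\theta|_2)N^{1/4}$.

b) Let $u=u(G)$, and reset $\sigma_x$ to $\frac12\operatorname{sgn}(G_x+\theta_x)$ at all free points. The result is a configuration, so
$$F(G+\theta)-F(G)\ge\sum_xY_x,\qquad Y_x=\theta_xu_x+|G_x+\theta_x|\,1\{x\text{ free},\ G_x(G_x+\theta_x)<0\}.$$
Put $S=\{x:|\theta_x|\le200\}$.

*Large entries.* Let $x\in B_z\setminus S$. If $\rho_z=0$, then $Y_x=(|G_x+\theta_x|-|G_x|)/2$. Otherwise $Y_x\ge-|\theta_x||u_x|$. In both cases
$$Y_x\ge|\theta_x|/2-e_x,\qquad e_x=|G_x|+3|\theta_x|(3\rho_z)^D.$$
By (3), $Ee_x\le|\theta_x|/100$. Markov's inequality gives $\sum_{x\notin S}Y_x\ge\frac14\sum_{x\notin S}|\theta_x|$ with probability at least $0.96$.

*Small entries.* We first show that
$$P(x\text{ is not free}\mid G_x=s)\le0.01\qquad(|s|\le1).\tag{7}$$
Let $w_x=1$ and $w_y=-1/(N-1)$ for $y\ne x$. The conditional law of $G$ is the law of $G+(s-G_x)w$. If $|G_x|\le4$, then (2) gives $\|(s-G_x)w\|_*\le60/V\le\eta$, provided $V_0$ is large. By Theorem 2b), the probability in (7) is at most $P(\rho_z>0)+P(|G_x|>4)\le0.01$.

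For $x\in S$, consider the tent function with slopes $\pm1$ supported between $0$ and $-\operatorname{sgn}(\theta_x)\min(|\theta_x|,1)$. Let $T_x$ be its value at $G_x$. Then $Y_x\ge\theta_xu_x+T_x1\{x\text{ free}\}$, and
$$\mu:=\sum_{x\in S}ET_x\ge c\sum_{x\in S}\theta_x^2.$$
By (7), the points that are not free contribute at most $\mu/2$ to $\sum_ST_x$, with probability at least $0.98$. By the Poincaré inequality and (4), both $\sum_ST_x-\mu$ and $\sum_S\theta_xu_x$ have second moment at most $CN$. Hence $\sum_SY_x\ge\mu/2-C\sqrt N$ with probability at least $0.96$.

Finally, $\operatorname{var}F(G)\le CN$ implies $F(G)\ge q_\alpha-C\sqrt N$ with probability at least $0.98$. Altogether,
$$F(G+\theta)\ge q_\alpha+c\kappa(\theta)-C\sqrt N$$
with probability at least $0.9$. ∎

## 3 Application: separation rates

For a level $\alpha$ test of $\theta=0$ based on $G+\theta$, define its *separation* as
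$$\sup\{F(\theta)/\sqrt N:\theta\in\mathcal H,\text{ the power at }\theta\text{ is at most }1/2\}.$$
Let $\varepsilon_W$ be the separation of the Wasserstein test and $\varepsilon_*$ the infimum over all level $\alpha$ tests.

**Theorem 3.** *Under Assumption A and for $L\ge C$,*
$$c\min(N^{1/2},LN^{1/4})\le\varepsilon_W\le C\min(N^{1/2},LN^{1/4}).$$
*In contrast,*
$$c\max(L,N^{1/4})\le\varepsilon_*\le C\max(L,N^{1/4}),$$
*with an additional factor $(\log L)^{1/4}$ in the last upper bound if $D=4$.*

*Proof. The Wasserstein test.* Let $\theta_x=a$ for $x_1>L/2$ and $\theta_x=-a$ otherwise. The function $x_1/(Dk)$ belongs to $\Phi$, so $F(\theta)\ge caNL$. Take $a$ to be a small multiple of $\min(L^{-1},N^{-1/4})$. By Theorem 1a) the power is at most $1/2$, which proves the lower bound.

Conversely, suppose the power at some $\theta$ is at most $1/2$. The triangle inequality $F(G+\theta)\ge F(\theta)-F(G)$ and Corollary 1 force $F(\theta)\le CN$. Theorem 1b) forces $\kappa(\theta)\le C\sqrt N$. Hence also
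$$F(\theta)\le L|\theta|_1\le L\big(\kappa(\theta)+\sqrt{N\kappa(\theta)}\big)\le CLN^{3/4}.$$

*The best test.* This part uses standard arguments. Let $A$ be the pseudoinverse of the nearest-neighbor Laplacian on $\mathcal X$. Elements of $\Phi$ have Dirichlet energy at most $DN$, so $F(\theta)^2\le DN\langle\theta,A\theta\rangle$.

Put $\tau=(\operatorname{tr}A^2)^{1/2}$. The statistic $\langle G+\theta,A(G+\theta)\rangle$ has mean $\operatorname{tr}A+\langle\theta,A\theta\rangle$ and variance at most $2\tau^2+4\tau\langle\theta,A\theta\rangle$. By Chebyshev's inequality, the corresponding test has separation at most $C\sqrt\tau$.

The Laplacian eigenvalues are $\sum_i4\sin^2(\pi m_i/2L)\ge4|m|_2^2/L^2$ for $m\in\{0,\dots,L-1\}^D$. Thus $\tau^2$ is at most of order $L^4$, $L^4\log L$ and $N$ for $D=3$, $D=4$ and $D\ge5$, respectively. This proves the upper bound.

The alternative above with $a=c/\sqrt N$ is close to the null in total variation, which gives $\varepsilon_*\ge cL$. Next pair the points and put $\theta=\pm(a,-a)$ on each pair, with independent signs. The resulting mixture has $\chi^2$ divergence $\cosh(2a^2)^{N/2}-1\le e^{Na^4}-1$ from the null, while $F(\theta)\ge aN/2$. Taking $a=cN^{-1/4}$ gives $\varepsilon_*\ge cN^{1/4}$. ∎

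## 4 Discussion

**General power guarantees.** On every finite space, the triangle inequality shows that the test detects alternatives whose cost $W_p^p$ is a large multiple of the null mean. The cases $D=3,4$ show that this guarantee cannot be improved beyond its constant, even for uniform measures on grids.

**Other ground distances.** The proof needs many points at exactly the smallest distance, and the constant $V_0$ it produces is large. It does not cover planar grids or the unrounded Euclidean distance. For $p=2$ the latter leads to the nearest-neighbor graph. That graph is bipartite and has two competing flat states, and we leave this case open.

**Finite samples.** Our statements concern the limit $n\to\infty$ on each grid. We have not quantified how large $n$ must be relative to $N$.

## Appendix: Proof of Theorem 2

We repeatedly use $D\le\log_2V$. It ensures that each requirement on $V$ below is met by an absolute constant $V_0$.

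### A.1 Exchanging contours

**Lemma 1.** *Let $(h,\sigma)$ and $(\tilde h,\tilde\sigma)$ be configurations, and let $U$ be a maximal linked subset of $K(h)\cup K(\tilde h)$. Write $h^U$ for the sum of $h^\Gamma$ over the contours $\Gamma\subset U$, and define $\tilde h^U$ likewise. Put*
$$h'=h-h^U+\tilde h^U,$$
*and let $\sigma'$ equal $\tilde\sigma$ on the blocks of $U^+$ and $\sigma$ elsewhere. Then $(h',\sigma')$ is a configuration.*

*Proof.* Let $x\in B_z$ and $y\in B_{z'}$ be adjacent, and let $S$ be the box spanned by $z$ and $z'$. Its diameter is at most $D$. Distinct maximal linked sets are more than $2D$ apart, so their $D$-neighborhoods are disjoint and $S$ meets at most one of them.

* If $S$ meets $U$, then $z,z'\in U^+$ and $h'-\tilde h$ is constant on $S$. Thus $u'_x-u'_y=\tilde u_x-\tilde u_y$.
* If $S$ meets another such set, then $z,z'\notin U^+$ and $h'-h$ is constant on $S$. Thus $u'_x-u'_y=u_x-u_y$.
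* Otherwise $h'$ is constant on $S$.

In each case $|u'_x-u'_y|\le1$. ∎

### A.2 The cost of a contour

Halving one side of a block gives a *half-block*, and each block has $2D$ of them. Call a block *irregular* if, on one of its half-blocks, $\sum g_x^+$ or $\sum g_x^-$ is less than $V/8$. These sums have mean $V/\sqrt{8\pi}$ and Lipschitz constant $\sqrt{V/2}$. By Gaussian concentration, a block is irregular with probability at most $4De^{-V/200}$.

For a box $Q$ of level $1\le j\le J$, let $\psi_Q$ equal $\pm2^{-j/2}$ on its two halves and zero elsewhere. These Haar functions form an orthonormal basis of the functions on $\mathcal Z$ with zero sum. Write $f(B_z)=\sum_{x\in B_z}f_x$ and put
$$\gamma_Q=V^{-1/2}\sum_zg(B_z)\psi_Q(z).$$
We add a level $J+1$, consisting of the single box $\mathcal Z$ with $\gamma_Q=\sqrt N\bar g$. All $\gamma_Q$ are standard normal.

At level $0$, let $\omega_Q$ be the indicator that the block is irregular. At level $j\ge1$, let $\omega_Q=|\gamma_Q|/(\eta\sqrt V)$ if this exceeds $2^{j/12}$, and $\omega_Q=0$ otherwise. Within each level the weights are independent, and every nonzero weight is at least $1$. Define the additive set function
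$$b(U)=6D\sum_Q\omega_Q|U\cap Q|,$$
where the sum runs over all levels.

**Lemma 2.** *Let $f=G+\theta$ with $\theta\in\mathcal H$ and $\|\theta\|_*\le\eta$. Every contour $\Gamma$ of an optimal configuration, or of an optimal local configuration, satisfies $|\Gamma|\le b(\Gamma)$.*

*Proof.* Apply Lemma 1 with $\tilde h=0$ and $\tilde\sigma=\frac12\operatorname{sgn}f$, where $\operatorname{sgn}0=1$. The new configuration is local if the old one is. Optimality gives
$$\sum_{z\in\Gamma^+}\sum_{x\in B_z}\big(\tfrac12|f_x|-f_x\sigma_x\big)\le\sum_zf(B_z)h_z^\Gamma.\tag{8}$$
All terms on the left are nonnegative.

*The left side.* Suppose $h$ changes along an edge $zz'$. The two facing half-blocks form a cube of side $k$, on which $u$ varies by at most $1$. So $\sigma$ is constant on one of them, since otherwise $u$ would take all the values $h_z\pm\frac12$ and $h_{z'}\pm\frac12$ there.

It follows that at least $|\Gamma|/(2D+1)\ge|\Gamma|/(3D)$ blocks of $\Gamma$ have a half-block with constant $\sigma$. Such a half-block contributes $\sum f_x^+$ or $\sum f_x^-$. If the block is regular, this is at least
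$$V/8-V|\bar g|-\eta V\ge V/10-V|\bar g|.$$
Let $i(\Gamma)$ count the irregular blocks of $\Gamma$. The left side of (8) is then at least
$$\frac V{10}\Big(\frac{|\Gamma|}{3D}-i(\Gamma)\Big)-V|\bar g||\Gamma|.$$
For the box $Q$ of level $J+1$ we have $V|\bar g|=\sqrt V2^{-J/2}|\gamma_Q|\le\sqrt V2^{-(J+1)/6}|\gamma_Q|$.

*The right side.* Let $Q$ have level $1\le j\le J$. Join corresponding indices of its two halves by straight paths. Each edge is used at most $s_j/2$ times. At most $|\Gamma\cap Q|$ of these parallel edges carry a nonzero increment of $h^\Gamma$, and each increment has size at most $2$. Hence
$$|\langle\psi_Q,h^\Gamma\rangle|\le s_j2^{-j/2}|\Gamma\cap Q|\le2\cdot2^{-j/6}|\Gamma\cap Q|.$$
The decay in $j$ comes from $D\ge3$.

Since $\sum_zf(B_z)=0$, we may expand the right side of (8) in the Haar basis. By the first inequality, $\theta$ contributes at most $V\|\theta\|_*|\Gamma|$. By the second, $G$ contributes at most $2\sqrt V\sum_Q2^{-j/6}|\gamma_Q||\Gamma\cap Q|$.

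Dividing (8) by $V$, we obtain
$$\frac{|\Gamma|}{30D}\le\frac{i(\Gamma)}{10}+\eta|\Gamma|+\frac2{\sqrt V}\sum_{j=1}^{J+1}\ \sum_{Q\text{ of level }j}2^{-j/6}|\gamma_Q||\Gamma\cap Q|.$$
Now use $|\gamma_Q|\le\eta\sqrt V(2^{j/12}+\omega_Q)$ and $\sum_{j\ge1}2^{-j/12}<17$. The right side is at most $35\eta|\Gamma|+b(\Gamma)/(60D)$. Since $35\eta=1/(60D)$, the claim follows. ∎

### A.3 Heavy sets are rare

A linked set $U$ is *heavy* if $b(U)\ge|U|/2$. It *reaches* $z$ if $\operatorname{dist}(z,U)\le\operatorname{diam}U+D$. Put
$$\rho_z=4D\max\{|U|:U\text{ is heavy and reaches }z\},$$
with $\max\emptyset=0$. Since $\operatorname{diam}U\le2D(|U|-1)$,
$$U\text{ heavy and reaching }z\ \Longrightarrow\ U^+\subset\Lambda_{\rho_z}(z).\tag{9}$$

**Lemma 3.** *The variables $\rho_z$ satisfy (3).*

*Proof.* Put $\lambda_j=\eta^2V2^{j/12}/8$. If $Q$ has level $j\ge1$ and $\omega_Q>0$, then $\lambda_j\le\lambda_j\omega_Q\le\gamma_Q^2/8$. Therefore
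$$Ee^{\lambda_j\omega_Q}\le1+e^{-\lambda_j}Ee^{\gamma_Q^2/4}\le1+2e^{-\lambda_j}.\tag{10}$$
For large $V_0$ the final bound also holds at level $0$, by the estimate for irregular blocks.

Fix $z_0$ and $t\ge1$, and suppose $U\ni z_0$ is heavy with $|U|=t$. Let $S_j$ be the total weight of the level $j$ boxes meeting $U$. Since $b(U)\le6D\sum_j2^jS_j$, some $j$ satisfies $S_j\ge t/(24D4^j)$. Nonzero weights are at least $1$, so for this $j$
$$S_j\ge\tau_j:=\max\{1,\,t/(24D4^j)\}.$$

Traverse $U$ from $z_0$ by a walk of $2t$ steps, each of length at most $2D$, and record the position every $4^j$ steps. This gives $T=1+\lfloor2t/4^j\rfloor\le49D\tau_j$ positions. The balls of radius $2D4^j$ around them cover $U$, and each ball has at most $A_j=(5D4^j)^D$ indices.

There are at most $A_j^T$ possible records. For each record, the balls meet at most $TA_j$ boxes of level $j$. For large $V_0$,
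$$49D(\log A_j+2)\le\lambda_j/2\qquad\text{for all }j.$$
By independence and (10), the probability that some linked $U\ni z_0$ of size $t$ has $S_j\ge\tau_j$ is at most
$$\exp\big(T\log A_j+2TA_je^{-\lambda_j}-\lambda_j\tau_j\big)\le e^{-\lambda_j\tau_j/2}.$$

Since $\tau_j\ge(t/(24D4^j))^{1/48}$, we have $\lambda_j\tau_j/2\ge2\sqrt V\,2^{j/24}t^{1/48}$ for large $V_0$. Summing over $j$, a heavy set of size $t$ containing $z_0$ exists with probability at most $\exp(-\sqrt Vt^{1/48})$.

A linked set of size $t$ that reaches $z$ lies in $\Lambda_{4Dt}(z)$, which has at most $(12Dt)^D$ indices. Hence
$$E(3\rho_z)^{10D}\le\sum_{t\ge1}(12Dt)^{11D}\exp(-\sqrt Vt^{1/48})\le10^{-3}$$
for large $V_0$. ∎

### A.4 Conclusion

By Lemma 2, all contours of optimal and of optimal local configurations are heavy. By (1), those contributing to the height at $z$ reach $z$. By (9), they are disjoint subsets of $\Lambda_{\rho_z}(z)$, and there are none if $\rho_z=0$. The bound in (1) now gives a). If $\rho_z=0$, no contour reaches $z$, which gives b).

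For c), let $(h,\sigma)$ be the selected optimal configuration and $(\tilde h,\tilde\sigma)$ an optimal local one, with potentials $u$ and $\tilde u$. Let $U$ range over the maximal linked subsets of $K(h)\cup K(\tilde h)$. Each $U$ is a union of contours from the two configurations. Lemma 2 therefore gives $|U|\le2b(U)$, so $U$ is heavy.

Define integer vectors
$$\delta^U_y=\tilde h^U_{z'}-h^U_{z'}+1\{z'\in U^+\}(\tilde\sigma_y-\sigma_y),\qquad y\in B_{z'}.$$
Both configurations are normalized. Outside the blocks of the sets $U^+$, both sign vectors equal $\frac12\operatorname{sgn}f$. Hence
$$\tilde u-u=\sum_U\delta^U.$$

If $U$ does not reach $z$, then $\delta^U$ vanishes on $B_z$ by (1).

If $U$ reaches $z$, then $U^+\subset\Lambda_\ell(z)$ by (9). So $h^U$, $\tilde h^U$ and $\delta^U$ vanish outside this proper box. Apply Lemma 1 in both directions. It shows that $u+\delta^U$ is the potential of a configuration and that $\tilde u-\delta^U$ is the potential of a local configuration. Optimality of both forces $\langle f,\delta^U\rangle=0$. Since $f$ is generic, $\delta^U$ is constant, and therefore zero.

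Thus $u=\tilde u$ on $B_z$, which proves c). ∎
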